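# Optimal Mixture Density Estimation via the Bias of Empirical Distances

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the estimation of an arbitrary density from $n$ observations by a mixture of $k$ densities from an arbitrary class. For kernel distances, Sriperumbudur bounded the excess error over the best mixture by $O(n^{-1/2}+k^{-1/2})$ and asked which other distances allow such a result. We show that, for every bounded integral probability metric with countably many test functions, the excess error is governed by the *bias* of the empirical distance, which can be much smaller than its fluctuations. A geometrically weighted average of M-estimators attains this bound, and for $k\ge n$ we prove a matching lower bound for every such metric. At a fixed level of misspecification, the rate is $n^{-1}+k^{-1}$ for kernel distances, and every exponent between $1/2$ and $1$ is optimal for some metric. We also show that the usual M-estimator can be polynomially suboptimal.**

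## I. Introduction

Let $X_1,\ldots,X_n$ be drawn i.i.d. from an unknown density $f$ on a measurable space $\mathcal X$, and let $S$ be their empirical measure. Given a class of densities $\mathcal C=\{\phi_\theta:\theta\in\Theta\}$, let $\mathcal G_k$ be the set of mixtures of at most $k$ members of $\mathcal C$, and let $\mathcal G$ be the set of all mixtures $\int\phi_\theta\,d\mathbb P(\theta)$. For a distance $\gamma$, the goal is to find $\hat g\in\mathcal G_k$ with small excess error

$$\gamma(f,\hat g)-\Gamma,\qquad \Gamma:=\inf_{g\in\mathcal G}\gamma(f,g).$$

Li and Barron [2] and Rakhlin et al. [3] treated this problem for the Kullback-Leibler divergence, under boundedness and entropy conditions on $\mathcal C$. Sriperumbudur [1] removed these conditions by using the distance $\gamma_K$ between embeddings in a reproducing kernel Hilbert space (RKHS). Let $C:=\sup_x\sqrt{K(x,x)}$ and $g_{\rm emp}:=\arg\min_{g\in\mathcal G_k}\gamma_K(S,g)$. Theorem 3 of [1] states that, with probability at least $1-\delta$,

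$$\gamma_K(f,g_{\rm emp})-\Gamma\le\frac{4C}{\sqrt n}+\sqrt{\frac{8C^2}{n}\log\frac2\delta}+\frac{2C}{\sqrt k}.\tag{1}$$

Briol et al. [4] and Chérief-Abdellatif and Alquier [5] later studied this estimator for general models, the latter obtaining the estimation term $2C(1+\sqrt{2\log(1/\delta)})/\sqrt n$. The order $n^{-1/2}$ is optimal for estimating the embedding of $f$ [6]. Faster approximation rates are known in positive kernel quadrature under spectral conditions [7], [8].

The proof of (1) uses the triangle inequality to reduce the problem to bounding $\gamma_K(S,f)$. The same reduction is standard for other integral probability metrics [9], [10], but it can lose a polynomial factor when $\Gamma>0$. For Hilbert norms, the loss can be avoided by a projection argument, as in convex aggregation [11]. For smooth Banach norms, the approximation error was studied in [12]. These results do not identify the optimal rate for a given distance, and the question raised after Theorem 3 of [1], of what distinguishes $\gamma_K$ from other distances, has to our knowledge remained open.

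In this paper, we answer this question in terms of

$$B_n(r):=\sup\big\{\mathbb E\gamma(P_n,Q)-\gamma(P,Q)\ :\ \gamma(P,Q)\ge r\big\},\tag{2}$$

where $P,Q$ are probability measures, $P_n$ is the empirical measure of $n$ draws from $P$, and $\sup\emptyset:=0$. Up to universal factors and super-polynomially small remainders, we show that the minimax excess error over targets with $\Gamma\ge r$ lies between

$$B_n(64r)\qquad\text{and}\qquad B_{\min(n,k)}(r/32).$$

Bounds of the type (1) correspond to $B_n(0)+B_k(0)$. As in [1], nothing is assumed about $f$ or $\mathcal C$, and we assume no smoothness of $\gamma$. Section II develops the properties of $B_n$ that are needed for the main results in Section III.

## II. Bias of Empirical Distances

We identify densities with probability measures, and write $vu:=\int u\,dv$ for a signed measure $v$. The letters $c,c'$ denote positive universal constants that may change from line to line.

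*Definition 1 (Integral probability metric [13]):* Let $\mathcal F=-\mathcal F$ be a countable class of measurable functions with $0<D:=\sup_{u\in\mathcal F}\sup_{x,x'}(u(x)-u(x'))<\infty$. For signed measures $v$ of total mass zero, put $\|v\|:=\sup_{u\in\mathcal F}vu$. The associated (pseudo-)metric is $\gamma(P,Q):=\|P-Q\|\le D$.

This covers the distance between means under any bounded measurable embedding into a separable Banach space. In particular it covers $\gamma_K$, with $D\le2C$. It also covers the Kolmogorov distance and the Wasserstein-1 distance on a bounded separable metric space.

By Jensen's inequality, the bias in (2) is nonnegative. Moreover, $B_n(r)$ is nonincreasing in $r$, and $B_n(0)=\sup_P\mathbb E\|P_n-P\|$. We use symmetrization in the following form. For the convex functions considered below, replacing $P_j-P$ by

$$W:=\frac1j\sum_{i=1}^j\rho_i(\delta_{x_i}-\delta_{x_i'})\tag{3}$$

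does not decrease the expectation, where the $x_i,x_i'$ are i.i.d. from $P$ and the $\rho_i$ are independent Rademacher signs.

We first compute the order of $B_n$ in some examples. Call $\gamma$ *nondegenerate* if $\|\cdot\|$ is a norm on the plane spanned by $\delta_{x_1}-\delta_{x_2}$ and $\delta_{x_1}-\delta_{x_3}$, for some three points. Part (iv) below is in the spirit of Nordlander's theorem on the extremality of Hilbert norms [14].

*Proposition 2:*

(i) For $\gamma_K$, we have $B_n(r)\le\min\{C/\sqrt n,\ C^2/(2nr)\}$.

(ii) For an embedding into $L_p$ with $2\le p<\infty$, we have $B_n(r)\le(p-1)D^2/(2nr)$.

(iii) For the $L_p$ distance between distribution functions on $[0,1]$, with $1\le p\le2$, we have $B_n(r)\le(4n)^{-p/2}r^{1-p}$. If $r\le1/4$, then $B_n(r)\ge(12n)^{-p/2}/8$.

(iv) For every nondegenerate $\gamma$, there are $c_\gamma,r_\gamma>0$ such that $B_n(r)\ge c_\gamma\min\{n^{-1/2},(nr)^{-1}\}$ for all $n$ and $0<r\le r_\gamma$.

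*Proof:* Write $y=P-Q$ and $\xi=P_n-P$. Part (i) follows from $\mathbb E\|y+\xi\|^2\le\|y\|^2+C^2/n$.

For (ii), we use the inequality $\|y+v\|^2+\|y-v\|^2\le2\|y\|^2+2(p-1)\|v\|^2$, valid in $L_p$ [15]. Symmetrizing and applying it $n$ times gives $\mathbb E\|y+\xi\|^2\le\|y\|^2+(p-1)D^2/n$.

For (iii), a centered variable $\zeta$ with variance at most $1/(4n)$ satisfies $\mathbb E|a+\zeta|^p\le(a^2+1/(4n))^{p/2}\le|a|^p+(4n)^{-p/2}$. Hence $\mathbb E\|y+\xi\|^p\le\|y\|^p+(4n)^{-p/2}$, which gives the upper bound.

For the lower bounds, let $s=\mathrm{Bin}(n,1/2)/n-1/2$. Comparing second and fourth moments gives $\eta:=\mathbb E|s|\ge(12n)^{-1/2}$. In (iii), take $P=(\delta_0+\delta_1)/2$ and $Q=(\delta_0+\delta_{1/2})/2$. Then $\|P-Q\|=2^{-1/p}/2\ge1/4$ and

$$\|P_n-Q\|=2^{-1/p}\big(|s|^p+(\tfrac12-s)^p\big)^{1/p}\ge2^{-1/p}\big(\tfrac12-s+\tfrac14|s|^p\big).$$

The bias is therefore at least $\eta^p/8$.

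For (iv), put $P=(\delta_{x_1}+\delta_{x_2})/2$, $w=\delta_{x_1}-\delta_{x_2}$, $v=P-\delta_{x_3}$ and $a=r/\min_t\|v+tw\|$. If $a\le1/2$ and $|t|\le1/4$, then $P-av-tw$ is a probability measure at distance $\varphi(t):=\|av+tw\|\ge r$ from $P$. Since $P_n-P=sw$ with $s$ symmetric, Jensen's inequality gives

$$\varphi(t+\eta)+\varphi(t-\eta)-2\varphi(t)\le2B_n(r).$$

Let $M=\lceil2a\|v\|/(\eta\|w\|)\rceil$. If $r_\gamma$ is small enough, then $a\le1/2$ and $(M-1)\eta\le1/4$ for all $n$. Summing over $t=l\eta$, $|l|<M$, with weights $M-|l|$ yields

$$2M^2B_n(r)\ge\varphi(M\eta)+\varphi(-M\eta)-2\varphi(0)\ge2M\eta\|w\|-2a\|v\|\ge M\eta\|w\|.$$

Thus $B_n(r)\ge\eta\|w\|/(2M)$, which proves (iv). ∎

Next, we show that the bias controls the second difference

$$\omega_y(v):=\|y+v\|+\|y-v\|-2\|y\|,$$

both in expectation and with high probability. Note that $\omega_y$ is even, convex and zero at the origin, and that $\omega_{\lambda y}(\lambda v)=\lambda\omega_y(v)$ for $\lambda\ge0$.

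*Theorem 3:* Let $y$ be a difference of two probability measures with $\|y\|\ge r$. Let $\xi$ be the centered empirical measure of $j$ i.i.d. draws from any distribution. Then

$$\mathbb E\,\omega_y(2\xi)\le32B_j(r/16).\tag{4}$$

In addition, for every $q\ge2$, with probability at least $1-e^{-q}$,

$$\omega_y(2\xi)\le3072\sqrt q\,B_j\Big(\frac r{96\sqrt q}\Big).\tag{5}$$

*Proof:* We first show that, for any $z=P-Q$ and any fixed points in (3),

$$\mathbb E_\rho\,\omega_z(W)\le16B_j(\|z\|/8).\tag{6}$$

Define the probability measures

$$P'=\frac12P+\frac1{4j}\sum_{i=1}^j(\delta_{x_i}+\delta_{x_i'}),\qquad Q'=P'-\frac z8.$$

Draw $j$ points from $P'$ by first selecting one of its $2j+1$ summands. Let $M_i,M_i'$ count the selections of $\delta_{x_i},\delta_{x_i'}$, and let $\rho_i$ be the sign of $M_i-M_i'$, with ties broken by fair coins.

By symmetry, the $\rho_i$ are independent Rademacher signs. They are independent of the collection formed by the sums $M_l+M_l'$, the differences $|M_l-M_l'|$ and the draws from $P$. Therefore $\mathbb E[P_j'\mid\rho]=P'+\kappa W/2$, where

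$$\kappa:=\mathbb E|M_1-M_1'|\ge\Pr(M_1+M_1'=1)=\tfrac12\big(1-\tfrac1{2j}\big)^{j-1}\ge\tfrac14.$$

Jensen's inequality now gives

$$B_j(\|z\|/8)\ge\mathbb E\|z/8+\kappa W/2\|-\|z/8\|=\tfrac12\mathbb E\,\omega_{z/8}(\kappa W/2)\ge\tfrac1{16}\mathbb E\,\omega_z(W),$$

which is (6). Every $\lambda y$ with $0\le\lambda\le1$ is a difference of probability measures. Hence (4) follows from $\omega_y(2\xi)=2\omega_{y/2}(\xi)$, symmetrization and (6).

To prove (5), let $s=6\sqrt q$, $z=y/(2s)$ and $\beta>256B_j(r/(16s))$. Define the seminorm

$$N(v):=\sup_{u,u'\in\mathcal F}\frac{v(u-u')}{\beta+2\|z\|-z(u+u')}.$$

Then $N(v)\le1$ if and only if $\omega_z(v)\le\beta$. By (6) and Markov's inequality, $\Pr_\rho(N(W)>1)<1/16$ for every choice of the points.

The Khinchin-Kahane inequality [16, Theorem 1.3.1] states that

$$(\mathbb E_\rho N(W)^t)^{1/t}\le\sqrt{t-1}\,(\mathbb E_\rho N(W)^2)^{1/2},\qquad t\ge2.$$

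If $\mathbb E_\rho N(W)^2>4$, the case $t=4$ and the Paley-Zygmund inequality would give $\Pr_\rho(N(W)>1)\ge(3/4)^2/9=1/16$. So $\mathbb E_\rho N(W)^2\le4$. The case $t=q$ and symmetrization then give $\mathbb EN(\xi)^q\le(2\sqrt q)^q$.

Consequently, $N(\xi)\le s$ with probability at least $1-e^{-q}$. On this event, $\omega_y(2\xi)=2s\,\omega_z(\xi/s)\le2s\beta$. Letting $\beta$ decrease to $256B_j(r/(16s))$ proves (5). ∎

The last result of this section compares the bias at two sample sizes. Its proof uses the genealogy of the Wright-Fisher model [17].

*Theorem 4:* For $1\le j\le m$ and $r\ge0$,

$$B_j(2r)\le\frac{16m}{j}B_m(r)+2D\exp\Big(-\frac{jr^2}{4D^2}\Big).$$

*Proof:* We may assume $r>0$. Let $\|P-Q\|\ge2r$. Set $P^{(0)}=P$, and let $P^{(t+1)}$ be the empirical measure of $m$ draws from $P^{(t)}$. For $t\ge1$, each draw is made by choosing a uniformly random parent in generation $t$. Put $L=1+\lceil6m/j\rceil\le8m/j$.

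Let $A_t$ be the number of ancestors of generation $L$ in generation $L-t$. By Bonferroni's inequality,

$$\mathbb E[A_{t+1}\mid A_t]=m\big(1-(1-1/m)^{A_t}\big)\le A_t-\frac{A_t(A_t-1)}{3m}.$$

Thus $a_t:=\mathbb EA_t-1$ satisfies $a_{t+1}\le a_t-a_t^2/(3m)$, and so $a_t\le3m/t$. Markov's inequality gives $\Pr(A_{L-1}\le j)\ge1/2$.

Given the genealogy, $P^{(L)}$ is a weighted empirical measure of $A_{L-1}$ i.i.d. draws from $P$. Its expected distance from $Q$ is therefore at least $\|P-Q\|$. If $A_{L-1}\le j$, pad the weights with zeros to length $j$ and average over their permutations. By convexity, the expected distance is then at least $\mathbb E\|P_j-Q\|$. Hence

$$\mathbb E\|P_j-Q\|-\|P-Q\|\le2\big(\mathbb E\|P^{(L)}-Q\|-\|P-Q\|\big).\tag{7}$$

Let $\sigma$ be the first $t$ with $\|P^{(t)}-Q\|<r$. Each step taken before $\sigma$ increases the expected distance by at most $B_m(r)$. So the right side of (7) is at most $2LB_m(r)+2D\Pr(\sigma<L)$.

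For $u\in\mathcal F$, the process $P^{(t)}u$ is a martingale. Revealing one draw at a time splits it into $mL$ increments, each lying in an interval of length $D/m$. Apply the maximal Azuma-Hoeffding inequality and let $(P-Q)u$ approach $\|P-Q\|$. This gives $\Pr(\sigma<L)\le\exp(-2mr^2/(LD^2))$, and the result follows. ∎

## III. Optimal Bounds for Mixture Density Estimation

In this section, we prove the upper bound (Theorem 5) and its converse (Theorem 7), and then compare our estimator with the M-estimator of [1].

Let $m=\min(n,k)$, let $T$ be the largest integer with $T(T+1)\le m$, and put

$$m_i:=\Big\lfloor\frac m{i(i+1)}\Big\rfloor\quad(1\le i\le T),\qquad\varepsilon:=(3/4)^TD.$$

Then $T>\sqrt m-2$, $m_i\ge m/(2i(i+1))$ and $\sum_im_i\le m-1$. Let $S_1,\ldots,S_T$ be the empirical measures of disjoint subsamples of sizes $m_1,\ldots,m_T$. Using $S_i$ alone, choose (measurably) $h_i\in\mathcal G_{m_i}$ with

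$$\gamma(S_i,h_i)\le\inf_{g\in\mathcal G_{m_i}}\gamma(S_i,g)+\varepsilon.$$

Fix any $\phi_0\in\mathcal C$ and define

$$\hat g:=\sum_{i=1}^T2^{-i}h_i+2^{-T}\phi_0\ \in\mathcal G_k.\tag{8}$$

This estimator depends on neither $\Gamma$ nor the confidence level. Averaging an estimator with a reference density is a familiar device in the analysis of convex models [18]. Here the reference density is itself estimated from independent data.

*Theorem 5:* Let $\gamma$ be as in Definition 1, and let $\mathcal C$ and $f$ be arbitrary. Then

$$\mathbb E\gamma(f,\hat g)-\Gamma\le c\,B_m(\Gamma/32)+cD\exp\big(-c'(m\Gamma^2/D^2)^{1/3}\big).\tag{9}$$

In addition, for $\delta\in(0,1)$ and $q_i:=i+\log(e/\delta)$, with probability at least $1-\delta$,

$$\gamma(f,\hat g)-\Gamma\le c\sum_{i=1}^T\Big(\frac34\Big)^i\sqrt{q_i}\,B_{m_i}\Big(\frac\Gamma{96\sqrt{q_i}}\Big)+c\Big(\frac34\Big)^TD.\tag{10}$$

*Proof:* We first bound the approximation error by Maurey's sampling method [19]. Given $g=\int\phi_\theta\,d\mathbb P(\theta)$, draw independent pairs $\theta_l\sim\mathbb P$, $Z_l\sim\phi_{\theta_l}$. The $Z_l$ are i.i.d. from $g$, and $\|f-g\|\ge\Gamma$. Conditioning on the $\theta_l$ gives

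$$\mathbb E\Big\|f-\frac1j\sum_{l=1}^j\phi_{\theta_l}\Big\|\le\mathbb E\Big\|f-\frac1j\sum_{l=1}^j\delta_{Z_l}\Big\|\le\|f-g\|+B_j(\Gamma).$$

Hence there are deterministic $\tilde g_i\in\mathcal G_{m_i}$ with

$$a_i:=\|f-\tilde g_i\|-\Gamma\le B_{m_i}(\Gamma)+\varepsilon.\tag{11}$$

Define $g_{T+1}=\phi_0$ and $g_i=(h_i+g_{i+1})/2$, so that $\hat g=g_1$. Put

$$e_i=\|f-g_i\|-\Gamma,\qquad\xi_i=S_i-f,\qquad y_i=f-\tilde g_i,\qquad z_i=f-g_{i+1},$$

and consider the convex function

$$Y_i(v):=\tfrac12\|y_i+v\|+\tfrac12\|z_i-v\|-\Gamma.$$

It is nonnegative, because $(\tilde g_i+g_{i+1})/2\in\mathcal G$ and therefore $Y_i(v)\ge\|(y_i+z_i)/2\|-\Gamma\ge0$.

The identity

$$f-g_i=\tfrac12(S_i-h_i)+\tfrac12(z_i-\xi_i)$$

and the bound $\|S_i-h_i\|\le\|S_i-\tilde g_i\|+\varepsilon$ show that $e_i\le Y_i(\xi_i)+\varepsilon/2$. By convexity and nonnegativity,

$$\begin{aligned}Y_i(\xi_i)&\le\tfrac12Y_i(0)+\tfrac12\big(Y_i(2\xi_i)+Y_i(-2\xi_i)\big)\\&=\tfrac32Y_i(0)+\tfrac14\big(\omega_{y_i}(2\xi_i)+\omega_{z_i}(2\xi_i)\big).\end{aligned}$$

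Since $Y_i(0)=(a_i+e_{i+1})/2$, this is a recursion for $e_i$ with contraction factor $3/4$. Using $e_{T+1}\le D$ and (11), we obtain

$$e_1\le\sum_{i=1}^T\Big(\frac34\Big)^i\Big[B_{m_i}(\Gamma)+\frac{\omega_{y_i}(2\xi_i)+\omega_{z_i}(2\xi_i)}3\Big]+6\varepsilon.\tag{12}$$

Both $y_i$ and $z_i$ have norm at least $\Gamma$, and both are independent of $\xi_i$. Theorem 3 therefore applies conditionally on $S_{i+1},\ldots,S_T$. As $2\sum_ie^{-q_i}\le\delta$, combining (5) and (12) with a union bound proves (10).

Taking expectations in (12) and using (4) gives

$$\mathbb Ee_1\le c\sum_{i=1}^T(3/4)^iB_{m_i}(\Gamma/16)+6\varepsilon.$$

Let $x=m\Gamma^2/D^2$. By Theorem 4,

$$B_{m_i}(\Gamma/16)\le32i(i+1)B_m(\Gamma/32)+2De^{-c'x/i^2}.$$

The first terms contribute at most $cB_m(\Gamma/32)$. Splitting the sum at $i=x^{1/3}$ shows that the second terms contribute at most $cDe^{-c'x^{1/3}}$. The same bound holds for $\varepsilon$, because $T>\sqrt m-2$ and $x\le m$. This proves (9). ∎

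*Corollary 6:* Suppose that $B_j(r)\le A^pj^{-p/2}r^{1-p}$ for all $j$ and $r$, where $p\in[1,2]$ and $D\le2A$. Then, with probability at least $1-\delta$,

$$\gamma(f,\hat g)-\Gamma\le\frac{cA^p}{\Gamma^{p-1}}\Big(\frac{\log(e/\delta)}{\min(n,k)}\Big)^{p/2}.$$

*Proof:* The $i$th summand in (10) is at most $96(3/4)^iA^p\Gamma^{1-p}(q_i/m_i)^{p/2}$, and $q_i/m_i\le2i(i+1)^2\log(e/\delta)/m$. The last term of (10) is at most $cD/m$, which is absorbed since $\Gamma\le D\le2A$. ∎

By Proposition 2, kernel distances satisfy the hypothesis with $A=C$ for both $p=1$ and $p=2$. The first choice recovers the rate in (1). The second improves it to $O(n^{-1}+k^{-1})$ whenever $\Gamma>0$. The faster rate also holds for embeddings into $L_p$ with $2\le p<\infty$.

We now show that the bias cannot be avoided. Define the minimax excess error

$$\mathcal R_{n,k}(r):=\sup_{\mathcal C}\ \inf_{\bar g}\ \sup_{f:\,\Gamma\ge r}\big(\mathbb E\gamma(f,\bar g)-\Gamma\big),$$

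where $\bar g$ ranges over possibly randomized estimators with values in $\mathcal G_k$. The first supremum includes the choice of base measure.

*Theorem 7:* For every $\gamma$ as in Definition 1, all $n,k$ and all $r>0$,

$$\mathcal R_{n,k}(r)\ge\frac1{16}B_n(64r)-4De^{-16nr^2/D^2}.\tag{13}$$

Also, $\mathcal R_{n,k}(0)\ge B_n(0)/8$. Both bounds hold even if $\mathcal C$ must be finite and estimators may take any value in $\mathcal G$.

*Proof:* Fix $P,Q$ such that $y:=P-Q$ has $\|y\|\ge64r$, and let $0<b<\mathbb E\|P_n-Q\|-\|y\|$. If there is no such choice, (13) is trivial.

First, we reduce to finite dimension. Take a finite measurable partition on whose cells the first $l$ members of $\mathcal F$ vary by at most $1/l$. Let $\nu$ be $P$ conditioned on the cell containing a draw from $P$. Then $\nu$ is a random probability measure with finitely many values and mean $P$. For i.i.d. copies $\nu_i$, define

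$$\xi=\frac1n\sum_{i=1}^n\nu_i-P,\qquad F(v)=\mathbb E\|v+\xi\|.$$

On the first $l$ test functions, $\xi$ differs from $P_n-P$ by at most $1/l$. By monotone convergence, we can fix $l$ such that $F(y)\ge\|y\|+b$. Let $V$ be the finite-dimensional space spanned by $y$ and the values of $\nu-P$. Using an independent copy $\tilde\xi$, we also have

$$F(v)\ge\tfrac12\mathbb E\|\xi-\tilde\xi\|\ge\tfrac12F(0),\qquad v\in V.\tag{14}$$

Next, we find $z\in\{y,y/8\}$, $\vartheta\in\{0,1\}$ and a linear functional $J$ on $V$ with $|J(v)|\le\|v\|$, such that

$$J(z)\ge\max\{\|z\|/2,\,8r\},\qquad F(v)\ge\|z\|+\frac b4+\vartheta J(v-z)\quad(v\in V).\tag{15}$$

If $F(0)\le\|y\|/2$, take $z=y$, $\vartheta=1$ and a subgradient $J$ of the 1-Lipschitz convex function $F$ at $y$. Then $J(y)\ge F(y)-F(0)\ge\|y\|/2$, and (15) holds.

If $F(0)>\|y\|/2$, take $z=y/8$, $\vartheta=0$ and a norming functional $J$ of $y$. Since $F(0)\ge F(y)-\|y\|\ge b$, (14) gives $F(v)\ge\|y\|/8+b/4$, and (15) holds again.

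We now construct the estimation problem. Draw $\nu_1,\ldots,\nu_{2n}$ and set

$$f=\frac12P+\frac1{4n}\sum_{i=1}^{2n}\nu_i,\qquad\tau=\frac{4J(f-P)}{J(z)},\qquad\phi_f=f-\frac{1+\tau}4z.$$

Let $E=\{|\tau|\le1/2\}$. The variables $J(\nu_i-P)$ are centered and lie in an interval of length $D$. Hence $\mathbb E\tau=0$ and, by Hoeffding's inequality,

$$\Pr(E^c)\le2e^{-nJ(z)^2/(4D^2)}\le2e^{-16nr^2/D^2}.\tag{16}$$

If $\Pr(E)=0$, then (16) makes (13) trivial. On $E$, the measure $\phi_f$ is a probability measure, because $f\ge P/2$. Let $\mathcal C$ be the finite set of values that $\phi_f$ takes on $E$. All these measures have densities with respect to $P+Q$.

By the choice of $\tau$, every member of $\mathcal C$, and hence every $g\in\mathcal G$, satisfies

$$4J(P-g)=J(z).\tag{17}$$

Therefore, on $E$,

$$r\le\frac{1+\tau}4J(z)\le\inf_{g\in\mathcal G}\|f-g\|\le\frac{1+\tau}4\|z\|.\tag{18}$$

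As in no-free-lunch arguments [20], we use the part of $f$ that the sample does not visit. Generate each observation by first selecting a summand of $f$. At least $n$ of the $\nu_i$ are never selected. Let $\xi$ now be the centered average of the first $n$ of these, and let $\xi'$ be the centered average of the other $n$.

Then $f=P+(\xi+\xi')/4$ and $\mathbb E\xi'=0$. Moreover, $\xi$ has the same law as before and is independent of $(\xi',X_1,\ldots,X_n)$. For any estimator $\bar g\in\mathcal G$, (15) and (17) give

$$\mathbb E\|f-\bar g\|=\frac14\mathbb EF\big(4(P-\bar g)+\xi'\big)\ge\frac{\|z\|}4+\frac b{16}.\tag{19}$$

Thus $U:=\|f-\bar g\|-(1+\tau)\|z\|/4$ has mean at least $b/16$. Since $\|z\|\le2J(z)$, we always have $U\le D+2|J(f-P)|\le2D$. By (16),

$$\mathbb E[U1_E]\ge b/16-4De^{-16nr^2/D^2}.$$

On $E$, (18) shows that $f$ has $\Gamma\ge r$ and that $U$ is at most the excess error. Taking the supremum over $b,P,Q$ proves (13).

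For $r=0$, take $Q=P$ and let $\mathcal C$ consist of all values of $f$, so that $\Gamma=0$. The equality in (19), together with (14), gives $\mathbb E\|f-\bar g\|\ge F(0)/8\ge b/8$. ∎

Theorems 5 and 7 answer the question of [1] for the metrics in Definition 1. Let $k=n$, and let $\alpha_n\ge1/n$ be any sequence. Then

$$\mathcal R_{n,n}(r)=O(\alpha_n)\ \text{ for all }r>0\quad\Longleftrightarrow\quad B_n(r)=O(\alpha_n)\ \text{ for all }r>0.$$

For small fixed $r>0$, Proposition 2 shows that every nondegenerate kernel distance has minimax rate exactly $n^{-1}$, and that no nondegenerate metric has a faster one. The distances in Proposition 2(iii) have minimax rate exactly $n^{-p/2}$. All of them have $B_n(0)\asymp n^{-1/2}$, so a bound of the type (1) cannot tell them apart.

It remains to see whether the averaging in (8) is needed. For kernel distances it is not, by the classical projection argument, which also gives small constants. Let $\pi$ be the projection of $S$ onto the closure of $\mathcal G$ in the RKHS. Then

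$$\|S-g\|^2\ge\|S-\pi\|^2+\|g-\pi\|^2,\qquad g\in\mathcal G.$$

Sampling $k$ components gives $\|S-g_{\rm emp}\|^2\le\|S-\pi\|^2+C^2/k$, and hence $\|g_{\rm emp}-\pi\|\le C/\sqrt k$. For every $g\in\mathcal G$,

$$\begin{aligned}\|f-g_{\rm emp}\|^2-\|f-g\|^2&=\|S-g_{\rm emp}\|^2-\|S-g\|^2+2\langle S-f,g_{\rm emp}-g\rangle\\&\le C^2/k-\|g-\pi\|^2+2\|S-f\|\big(C/\sqrt k+\|g-\pi\|\big)\\&\le\big(\|S-f\|+C/\sqrt k\big)^2.\end{aligned}$$

By McDiarmid's inequality and $\mathbb E\|S-f\|\le C/\sqrt n$, with probability at least $1-\delta$,

$$\gamma_K(f,g_{\rm emp})-\Gamma\le\min\Big\{t,\frac{t^2}{2\Gamma}\Big\},\qquad t:=\frac{C\big(1+\sqrt{2\log(1/\delta)}\big)}{\sqrt n}+\frac C{\sqrt k}.$$

This is always at most half the right side of (1). For other metrics, however, the M-estimator can be polynomially worse than $\hat g$.

*Proposition 8:* For every sufficiently large $n$, there are a metric with $D\le8$, a finite class $\mathcal C$ and a density $f$ with $\Gamma\ge1$ such that the following holds for all $k\ge n$. With probability tending to one, every minimizer $g_{\rm emp}$ of $\gamma(S,\cdot)$ over $\mathcal G_k$ satisfies

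$$\gamma(f,g_{\rm emp})-\Gamma\ge c\,n^{-1/3}(\log n)^{-1/2},$$

whereas $\mathbb E\gamma(f,\hat g)-\Gamma\le c'n^{-2/3}(\log n)^{3/2}$.

*Proof:* Put $d=\lfloor n^{1/3}/\log n\rfloor$, $\eta=\frac18\sqrt{d/n}$, $p=5\eta^{-1}\log n$ and $\Sigma=\{\pm1\}^d$. On $\mathbb R\times\mathbb R^d\times\mathbb R^\Sigma$, use the norm

$$\|(a,x,z)\|^p=(a^2+|x|_2^2)^{p/2}+\sum_{\sigma\in\Sigma}|z_\sigma|^p,\tag{20}$$

and let $\gamma$ be the distance between means. This space embeds isometrically in an $L_p$ space, since Euclidean spaces do.

Let $Z$ be uniform on $\{\pm e_1,\ldots,\pm e_d\}$, and let $f$ be the law of $(0,Z,(\langle\sigma,Z\rangle)_\sigma)$. Let $\phi_\sigma$ be the point mass at $(1,\sigma/n,(1+\eta)e_\sigma)$. Take $\mathcal X$ to be the finite set of all these points. For large $n$ we have $p\ge d+1$, so the points have norm at most $4$.

The mean of $f$ is zero. The first coordinate and the mixture $(\phi_\sigma+\phi_{-\sigma})/2$ therefore show that

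$$1\le\Gamma\le1+2(3/4)^p.$$

The bound for $\hat g$ now follows from (9) and Proposition 2(ii).

Let $\bar Z$ be the sample mean of $Z$. Comparing second and fourth moments gives $4\eta\le\mathbb E|\bar Z|_1\le8\eta$, and bounded differences give $\operatorname{Var}|\bar Z|_1\le1/n$. A sum of $M$ random signs vanishes with probability at most $(M+1)^{-1/2}$. Averaging over $M\sim\mathrm{Bin}(n,1/d)$ gives $\Pr(\bar Z_l=0)\le\sqrt{d/n}$. Hence, with probability tending to one,

$$2\eta\le|\bar Z|_1\le1/4,\qquad|\bar Z_l|\ge1/n\quad\text{for all }l.$$

On this event, put $\hat\sigma=\operatorname{sign}\bar Z$. Write $g_{\rm emp}=\sum_\sigma\lambda_\sigma\phi_\sigma$, $s=\sum_\sigma\lambda_\sigma\sigma$ and $w=1-\lambda_{\hat\sigma}$. We have

$$|\bar Z_l-s_l/n|=(|\bar Z_l|-1/n)+(1-\hat\sigma_ls_l)/n,$$

where both summands are nonnegative and $\sum_l(1-\hat\sigma_ls_l)\ge2w$. So the first term of (20) for $S-g_{\rm emp}$ exceeds that for $S-\phi_{\hat\sigma}$ by at least $4w^2/(dn^2)$. The second term of (20) for $S-\phi_{\hat\sigma}$ is at most $(1-\eta)^p+2^d4^{-p}\le2n^{-5}$.

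Since $g_{\rm emp}$ is a minimizer, it follows that $w\le1/n$. The coordinate $\hat\sigma$ then gives

$$\gamma(f,g_{\rm emp})\ge(1+\eta)(1-1/n)\ge\Gamma+\eta/2$$

for large $n$. ∎

## IV. Conclusion & Discussion

We have shown that the excess error of assumption-free mixture density estimation is governed by the bias of the empirical distance. This sharpens the bound of [1] whenever the model is misspecified, extends it beyond kernel distances, and gives a converse for each metric. Kernel distances have the smallest order of bias among nondegenerate metrics, and their M-estimator attains the optimal rate without modification.

Our upper and lower bounds match when $k\ge n$, up to constant factors in their values and in the level of misspecification, and up to the stated remainders. When $k$ is much smaller than $n$, the term $B_k$ need not be optimal. For a finite-dimensional embedding, for example, Carathéodory's theorem removes the approximation error once $k$ exceeds the dimension. We have not determined the best dependence on $\delta$ for a general metric, nor optimized the universal constants.
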